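# On Total Convexity and E-Spaces: a Counterexample and a Short Proof of the Corrected Theorem

Claude

*Autonomous unpublished manuscript*

Resmerita's characterization of E-spaces asserts that a reflexive Banach space is an E-space if and only if some power $r>1$ of its norm is totally convex. We show that the "only if" part is false, even for an equivalent norm on $\ell^2$, so the theorem cannot be proved at its stated strength. A single identity gives short proofs of what remains true. The "if" part holds as stated. The equivalence holds in smooth reflexive spaces, and it holds in all reflexive spaces if total convexity is weakened by treating one subgradient at a time. We also give a short proof that, in reflexive spaces, Bregman projections with respect to lower semicontinuous, totally convex, Fréchet differentiable functions are norm stable under Mosco convergence, without the earlier boundedness assumptions.

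*Keywords:* Bregman distance, Bregman projection, total convexity, E-space, Kadec-Klee property, Mosco convergence

## 1. Introduction

Let $X$ be a real Banach space and let $g:X\to(-\infty,+\infty]$ be proper and convex. Write $g^\circ(x,z)$ for its right derivative at $x$ in the direction $z$. For $x,y\in\operatorname{dom}g$ and $t>0$, the *Bregman distance* and the *modulus of total convexity* are

$$D_g(y,x)=g(y)-g(x)-g^\circ(x,y-x),$$

$$\nu_g(x,t)=\inf\{D_g(y,x):y\in\operatorname{dom}g,\ \|y-x\|=t\}.$$

Following [2] and [3], $g$ is *totally convex at* $x$ if $\nu_g(x,t)>0$ for all $t>0$. The space $X$ is *locally totally convex* if $h=\frac12\|\cdot\|^2$ is totally convex at every point. An *E-space* [5] is a reflexive, strictly convex space with the Kadec-Klee property: $y_n\rightharpoonup x$ and $\|y_n\|\to\|x\|$ imply $y_n\to x$.

The main theorem of Resmerita [8, Theorem 3.3] states that the E-spaces are precisely the reflexive locally totally convex spaces. By [8, Theorem 3.1], the square of the norm may be replaced here by any power $r>1$. **With the definitions above, which are those of [8], the main theorem is false.** Proposition 3.4 below exhibits an E-space which is not locally totally convex. We know of no earlier counterexample, and the statement is quoted in [10, Proposition 9].

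We therefore prove a corrected statement, Theorem 3.3. It contains the valid implication at full strength, and the other implication when every nonzero vector has a norm compact set of norming functionals. It also characterizes E-spaces among all reflexive spaces by a weaker property, firm subdifferentiability. Theorem 3.2 gives the exact geometric meaning of local total convexity in any Banach space.

The characterization by firm subdifferentiability is due, for the square of the norm, to Volle and Zălinescu [10, Propositions 8 and 9]. The arguments in [8] and [10] rest on two results: Anderson's theorem that $X$ is an E-space exactly when the dual norm is Fréchet differentiable off the origin, and the duality between strong minima and Fréchet differentiability of the conjugate. Our proof uses neither result, nor conjugate functions. We split the Bregman distance into two nonnegative terms, for all powers of the norm at once. What is left is a classical weak compactness argument in the manner of Fan and Glicksberg [5], which takes a few lines and is given in full.

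Section 4 shows that the applications in [8] survive. Its continuity and stability results for Bregman projections follow from one estimate, under fewer hypotheses. For $g=\|\cdot\|^2$, convergence of these projections under Mosco convergence was also studied by Ibaraki, Kimura and Takahashi [6]. No result of [8] or [10] is used in our proofs.

## 2. Totally convex functions

For $x^*\in\partial g(x)$ and $y\in X$, put

$$D_g^{x^*}(y,x)=g(y)-g(x)-\langle x^*,y-x\rangle .$$

If $g$ is finite and continuous at $x$, then $g^\circ(x,z)=\max\{\langle x^*,z\rangle:x^*\in\partial g(x)\}$ (see, e.g., [7]). Thus

$$D_g(y,x)=\min\{D_g^{x^*}(y,x):x^*\in\partial g(x)\}.\tag{1}$$

We call $g$ *firmly subdifferentiable at* $x$ if, for each fixed $x^*\in\partial g(x)$, the relation $D_g^{x^*}(y_n,x)\to0$ implies $y_n\to x$. This is the sequential form of the notion in [10]. Total convexity differs from it in allowing the subgradient to vary with $n$. This fact is known (cf. [4, Proposition 3.5]), and we include a proof.

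**Proposition 2.1.** *Let $g$ be convex, and finite and continuous at $x$.*

(i) *If $x^*\in\partial g(x)$ and $\|y-x\|\ge t>0$, then $D_g^{x^*}(y,x)\ge\nu_g(x,t)\|y-x\|/t$.*

(ii) *The function $g$ is totally convex at $x$ if and only if, for all sequences $y_n\in X$ and $x_n^*\in\partial g(x)$, the relation $D_g^{x_n^*}(y_n,x)\to0$ implies $y_n\to x$.*

**Proof.** (i) We may assume $y\in\operatorname{dom}g$. Put $\lambda=t/\|y-x\|$ and $z=x+\lambda(y-x)$. By (1) and convexity,

$$\nu_g(x,t)\le D_g^{x^*}(z,x)\le\lambda D_g^{x^*}(y,x).$$

(ii) Necessity follows from (i). Conversely, if $\nu_g(x,t)=0$ for some $t>0$, then (1) provides $y_n$ and $x_n^*\in\partial g(x)$ with $\|y_n-x\|=t$ and $D_g^{x_n^*}(y_n,x)\to0$. □

## 3. Locally totally convex spaces and E-spaces

A *weight* is a continuous, strictly increasing, unbounded function $\varphi:\mathbb R_+\to\mathbb R_+$ with $\varphi(0)=0$. It defines the continuous convex function

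$$\Phi(x)=\int_0^{\|x\|}\varphi(s)\,ds .$$

The weight $\varphi(s)=s$ gives $h$, and $\varphi(s)=rs^{r-1}$ gives $\|\cdot\|^r$ for $r>1$.

Since $\Phi^\circ(0,\cdot)=0$, we have $D_\Phi(y,0)=\Phi(y)$. So $\Phi$ is always totally convex and firmly subdifferentiable at $0$, and only points $x\ne0$ need attention. At such a point the subdifferential of the norm is the set of *norming functionals*

$$N(x)=\{f\in X^*:\|f\|=1,\ f(x)=\|x\|\}.$$

The chain rule for right derivatives gives $\partial\Phi(x)=\varphi(\|x\|)N(x)$.

The identity in the next proof refines an estimate used for $h$ in the proof of [8, Theorem 3.1].

**Lemma 3.1.** *Let $x\ne0$, $y_n\in X$, $f_n\in N(x)$ and $x_n^*=\varphi(\|x\|)f_n$. Then $D_\Phi^{x_n^*}(y_n,x)\to0$ if and only if*

$$\|y_n\|\to\|x\|\quad\text{and}\quad f_n(y_n)\to\|x\|.\tag{2}$$

**Proof.** Since $f_n(x)=\|x\|$,

$$D_\Phi^{x_n^*}(y_n,x)=\int_{\|x\|}^{\|y_n\|}\big[\varphi(s)-\varphi(\|x\|)\big]\,ds+\varphi(\|x\|)\big[\|y_n\|-f_n(y_n)\big].$$

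Both terms are nonnegative, so their sum tends to zero exactly when each does. As a function of its upper limit, the integral is continuous, decreases strictly to $0$ on $[0,\|x\|]$, and increases strictly afterwards. Hence it tends to zero exactly when $\|y_n\|\to\|x\|$. The second term tends to zero exactly when $\|y_n\|-f_n(y_n)\to0$. □

Condition (2) does not involve the weight. This gives the following result, which contains [8, Theorem 3.1].

**Theorem 3.2.** *For any Banach space $X$ and any weight $\varphi$, the following are equivalent:*

(i) *$X$ is locally totally convex;*

(ii) *$\Phi$ is totally convex at every point;*

(iii) *for every $x\ne0$ and all sequences $y_n\in X$ and $f_n\in N(x)$, condition (2) implies $y_n\to x$.*

**Proof.** Proposition 2.1(ii) and Lemma 3.1 give (ii)⇔(iii). The case $\varphi(s)=s$ is (i)⇔(iii). □

We can now prove the corrected form of [8, Theorem 3.3].

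**Theorem 3.3.** *Let $X$ be reflexive and let $\varphi$ be any weight. Consider the statements:*

(i) *$\Phi$ is totally convex at every point;*

(ii) *$\Phi$ is firmly subdifferentiable at every point;*

(iii) *$X$ is an E-space.*

*Then (i)⇒(ii)⇔(iii). If $N(x)$ is norm compact for every $x\ne0$, in particular if $X$ is smooth, all three statements are equivalent.*

**Proof.** (i)⇒(ii): Take a constant sequence of subgradients in Proposition 2.1(ii).

By Lemma 3.1, statement (ii) says that, for every $x\neq0$ and every $f\in N(x)$,

$$\big(\|y_n\|\to\|x\|\ \text{ and }\ f(y_n)\to\|x\|\big)\ \Longrightarrow\ y_n\to x.\tag{3}$$

(ii)⇒(iii): The Kadec-Klee property is trivial at $0$. At $x\neq 0$ it follows from (3), because $y_n\rightharpoonup x$ gives $f(y_n)\to\|x\|$. For strict convexity, suppose that $y$, $z$ and $x=(y+z)/2$ all have norm one, and take $f\in N(x)$. Then $f(y)=1$, and (3) with $y_n=y$ gives $y=x=z$.

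(iii)⇒(ii): Let $\{y_n\}$ satisfy the premise of (3). Any weak limit $y$ of a subsequence satisfies $\|y\|\le\|x\|$ and $f(y)=\|x\|$. Hence $\|y\|=\|(x+y)/2\|=\|x\|$, and strict convexity gives $y=x$. Since $\{y_n\}$ is bounded and $X$ is reflexive, $y_n\rightharpoonup x$. The Kadec-Klee property gives $y_n\to x$.

(ii)⇒(i) under the compactness assumption: Let $x\neq0$, $f_n\in N(x)$ and $y_n$ satisfy (2). Every subsequence has a further subsequence along which $f_n$ converges in norm to some $f\in N(x)$. Along it $f(y_n)\to\|x\|$, so $y_n\to x$ by (3). Thus the whole sequence converges to $x$, and Theorem 3.2 applies. □

For unit vectors, (3) says that each norming functional of $x$ strongly exposes $x$ in the unit ball. This is a classical condition (see [5], and [1] for related notions). Total convexity requires it *uniformly* over $N(x)$, and we now show that this is strictly stronger. The norm below is modelled on Smith's renormings of $\ell^2$ [9]. What matters here is that its compact quadratic term ignores the first coordinate.

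**Proposition 3.4.** *Define $T:\ell^2\to\ell^2$ by $Te_k=e_k/k$, where $\{e_k\}_{k\ge1}$ is the standard basis. The space $X=\mathbb R\times\ell^2$, normed by*

$$\|(s,u)\|^2=\big(|s|+\|u\|_2\big)^2+\|Tu\|_2^2,$$

*is an E-space which is not locally totally convex. No power $r>1$ of its norm is totally convex on $X$.*

**Proof.** The formula is the Euclidean combination of a norm and a seminorm, so it defines a norm. This norm is equivalent to the Hilbert norm, and hence $X$ is reflexive.

Both summands are convex. On a segment along which $u$ varies, the second is strictly convex because $T$ is injective. On a segment along which only $s$ varies, the first equals $s^2+2|s|\,\|u\|_2+\|u\|_2^2$ and is strictly convex. Thus $h$ is a strictly convex function, and $X$ is strictly convex.

Suppose that $(s_n,u_n)\rightharpoonup(s,u)$ and $\|(s_n,u_n)\|\to\|(s,u)\|$. Then $s_n\to s$, and $Tu_n\to Tu$ because $T$ is compact. It follows that $\|u_n\|_2\to\|u\|_2$. Together with $u_n\rightharpoonup u$, this gives $u_n\to u$ in $\ell^2$. So $X$ is an E-space.

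Now take $x=(1,0)$ and $y_n=(0,e_n)$. For $0\le t\le1$,

$$h\big(x+t(y_n-x)\big)=h(1-t,\,te_n)=\frac12+\frac{t^2}{2n^2}.$$

Therefore $h^\circ(x,y_n-x)=0$, and $D_h(z,x)\le1/(2n^2)$ for every $z\in[x,y_n]$. Since $\|y_n-x\|>2$, each of these segments contains a point at distance $1$ from $x$. Hence $\nu_h(x,1)=0$. The last assertion follows from Theorem 3.2. □

**Remark 3.5.** The proof of [8, Theorem 3.3] selects $x^*\in\partial h(x)$ with $h^\circ(x,y-x)=\langle x^*,y-x\rangle$. Given $\varepsilon>0$, it then finds $\delta>0$ such that $D_h^{x^*}(y,x)<\delta$ implies $\|y-x\|<\varepsilon$. But $x^*$ depends on $y$ and $\delta$ depends on $x^*$, whereas total convexity needs one $\delta$ for all $y$. In Proposition 3.4 the subgradient belonging to $y_n$ is $(s,u)\mapsto s+\langle u,e_n\rangle$, and these functionals have no norm convergent subsequence.

The example also refutes the implication from E-spaces to total convexity in [8, Corollary 3.4] and in [10, Proposition 9]. The equivalence between E-spaces and firm subdifferentiability in the latter result is correct, by Theorem 3.3.

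## 4. Continuity and stability of Bregman projections

In this section $X$ is reflexive, and $g$ is a proper convex lower semicontinuous function which is Gâteaux differentiable and totally convex at each point of $U=\operatorname{int}\operatorname{dom}g$. The sets $K$ and $K_n$ are nonempty, convex, closed in $X$ and contained in $U$. We use two standard facts (see [7]): $g$ is continuous on $U$, and $g'$ is norm-to-norm continuous on $U$ if and only if $g$ is Fréchet differentiable there.

For $x\in U$, the function $D_g(\cdot,x)$ is convex and lower semicontinuous, and it is coercive by Proposition 2.1(i). It therefore attains its infimum $D_g(K,x)$ over $K$ at some point $p$. The first order condition at $p$ reads

$$\langle g'(x)-g'(p),w-p\rangle\le0\qquad(w\in K).\tag{4}$$

For distinct $y,z\in U$, total convexity gives

$$\langle g'(y)-g'(z),y-z\rangle=D_g(y,z)+D_g(z,y)>0.\tag{5}$$

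By (4) and (5), the point $p$ is unique. It is the *Bregman projection* $\Pi_K^g(x)$.

The sets $K_n$ *converge to $K$ in the sense of Mosco* if:

(M1) each point of $K$ is the norm limit of a sequence $v_n\in K_n$;

(M2) whenever $n_1<n_2<\cdots$, $w_j\in K_{n_j}$ and $w_j\rightharpoonup w$, we have $w\in K$.

The next proof uses a familiar device of convex minimization: a distant minimizer is replaced by a point on a fixed sphere. This removes the need to bound the projections.

**Theorem 4.1.** *Under the assumptions of this section, let $K_n\to K$ in the sense of Mosco, let $x_n\to x$ in $U$, and suppose that $g'(x_n)\to g'(x)$ in norm. Then*

$$\Pi_{K_n}^g(x_n)\to\Pi_K^g(x)\ \text{ in norm},\qquad D_g(K_n,x_n)\to D_g(K,x).$$

*The condition on $g'$ is automatic if $x_n=x$ for all $n$, or if $g$ is Fréchet differentiable on $U$.*

**Proof.** Write $p_n=\Pi_{K_n}^g(x_n)$ and $p=\Pi_K^g(x)$, and choose $v_n\in K_n$ with $v_n\to p$. Suppose that $\|p_n-p\|\ge\varepsilon>0$ along a subsequence. For large $n$ in it, there is $w_n\in[v_n,p_n]\subseteq K_n$ with $\|w_n-p\|=\varepsilon$. Passing to a further subsequence, we have $w_n\rightharpoonup w$, and $w\in K$ by (M2).

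Convexity and the minimality of $p_n$ give $D_g(w_n,x_n)\le D_g(v_n,x_n)$, that is, $g(w_n)\le g(v_n)+\langle g'(x_n),w_n-v_n\rangle$. Hence

$$0<\nu_g(p,\varepsilon)\le D_g(w_n,p)\le g(v_n)-g(p)+\langle g'(x_n),w_n-v_n\rangle-\langle g'(p),w_n-p\rangle .$$

The right side tends to $\langle g'(x)-g'(p),w-p\rangle$, which is nonpositive by (4). This contradiction proves $p_n\to p$. The continuity of $g$ and the convergence of $g'(x_n)$ then give $D_g(p_n,x_n)\to D_g(p,x)$. □

This contains [8, Theorem 4.7] and, for $K_n=K$, [8, Propositions 4.2 and 4.3], without their boundedness hypotheses. Together with the following converse it also gives [8, Theorem 4.5]. As in [8], the converse is obtained by passing to the limit in (4). We add a segment argument, because the weak limit is not known beforehand to lie in $U$.

**Proposition 4.2.** *Suppose in addition that $g$ is Fréchet differentiable on $U$. If $\Pi_{K_n}^g(z)\to\Pi_K^g(z)$ for every $z\in U$, then $K_n\to K$ in the sense of Mosco.*

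**Proof.** Taking $z\in K$ gives (M1). Let $w_j\in K_{n_j}$ converge weakly to $w$, and fix $k\in K$. Take $z\in[k,w]\cap U$ and put $p=\Pi_K^g(z)$. Passing to the limit in (4), written for $K_{n_j}$, $z$ and $w_j$, we get

$$\langle g'(z)-g'(p),w-p\rangle\le0 .$$

By (4), this also holds with $k$ in place of $w$, and hence with $z$ in place of $w$. Then (5) forces $z=p\in K$. Thus $[k,w]\cap U=[k,w]\cap K$. This nonempty set is both open and closed in $[k,w]$, so it is the whole segment, and $w\in K$. □

Finally, [8, Corollaries 4.4 and 4.6] rely on the false implication, but they are true.

**Corollary 4.3.** *If $X$ and $X^*$ are E-spaces, then for every weight the function $\Phi$ is totally convex and Fréchet differentiable on $X$. In particular, Theorem 4.1 and Proposition 4.2 apply to $g=\|\cdot\|^r$, $r>1$.*

**Proof.** Since $X^*$ is strictly convex, $N(x)$ is a singleton $\{f_x\}$ for each $x\ne0$. So $\Phi$ is Gâteaux differentiable, and it is totally convex by Theorem 3.3. If $x_n\to x\ne0$, then $\|f_{x_n}\|=1$ and $f_{x_n}(x/\|x\|)\to1$. Applying (3) in the E-space $X^*$ gives $f_{x_n}\to f_x$. Hence $\Phi'(x)=\varphi(\|x\|)f_x$ is continuous away from $0$. It is also continuous at $0$, because $\|\Phi'(x)\|=\varphi(\|x\|)$. □

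## References

[1] P. Bandyopadhyay, D. Huang, B.-L. Lin, S. Troyanski: Some generalizations of locally uniform rotundity, J. Math. Anal. Appl. 252 (2000) 906–916.

[2] D. Butnariu, Y. Censor, S. Reich: Iterative averaging of entropic projections for solving stochastic convex feasibility problems, Comput. Optim. Appl. 8 (1997) 21–39.

[3] D. Butnariu, A. N. Iusem: Totally Convex Functions for Fixed Points Computation and Infinite Dimensional Optimization, Kluwer, Dordrecht (2000).

[4] D. Butnariu, A. N. Iusem, C. Zălinescu: On uniform convexity, total convexity and convergence of the proximal point and outer Bregman projection algorithms in Banach spaces, J. Convex Anal. 10 (2003) 35–61.

[5] K. Fan, I. Glicksberg: Some geometric properties of the spheres in a normed linear space, Duke Math. J. 25 (1958) 553–568.

[6] T. Ibaraki, Y. Kimura, W. Takahashi: Convergence theorems for generalized projections and maximal monotone operators in Banach spaces, Abstr. Appl. Anal. 2003(10) (2003) 621–629.

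[7] R. R. Phelps: Convex Functions, Monotone Operators and Differentiability, 2nd edition, Springer, Berlin (1993).

[8] E. Resmerita: On total convexity, Bregman projections and stability in Banach spaces, J. Convex Anal. 11 (2004) 1–16.

[9] M. A. Smith: Some examples concerning rotundity in Banach spaces, Math. Ann. 233 (1978) 155–161.

[10] M. Volle, C. Zălinescu: Strongly adequate functions on Banach spaces, arXiv:1203.1145 (2012).
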